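# A Kolmogorov–Smirnov law for occupation measures of latent diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the Kolmogorov distance between the occupation measure of a latent process and its plug-in estimator, built from spot estimates on non-overlapping blocks. The process is a nondegenerate scalar component of a smooth diffusion of arbitrary dimension. No normalization gives a nontrivial Donsker theorem. Instead the squared distance, centered and scaled by functionals of local time, converges stably to a universal law with distribution function $I_0(e^{-y/2})^{-2}$, where $I_0$ is the modified Bessel function. We also construct feasible, asymptotically exact uniform confidence bands. The results apply to spot variance, beta and other smooth functions of the spot covariance matrix that evolve in this way. They allow leverage, finitely many price jumps, and heteroskedastic microstructure noise with i.i.d. innovations. For our block lengths the distance has exact order $n^{-3/8}\sqrt{\log n}$ without noise and $n^{-3/16}\sqrt{\log n}$ with noise.

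*Keywords and phrases:* occupation measure, Kolmogorov–Smirnov statistic, local time, Bessel process, spot volatility, microstructure noise.

## 1. Introduction

Many measures of financial risk have the form
$$\mathbb Fg=\int_0^1g(V_s)\,ds,$$
where $V$ is an unobserved process such as a spot variance or a market beta. The functional $\mathbb F$ is the occupation measure of $V$. Its distribution function $\mathbb F(x)$ is the occupation time. Substituting a spot estimator for $V$ gives an empirical occupation measure $\mathbb F_n$.

Li, Zhang and Liu [16] proved a Glivenko–Cantelli theorem: $\mathbb F_ng-\mathbb Fg$ vanishes uniformly over monotone $g$ with values in $[0,1]$, with or without microstructure noise. They used it to compare distributions of betas across phases of the COVID-19 pandemic. No test could accompany that comparison, and they left open the limit theory for nonsmooth test functions and for noisy data.

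For i.i.d. data, the step after Glivenko–Cantelli is Kolmogorov's limit law. We take that step for occupation measures. Suppose that $V$ is a nondegenerate component of a smooth multivariate diffusion and is estimated on blocks of length $a^2$. Put $D_n=a^{-3/2}\sup_x|\mathbb F_n(x)-\mathbb F(x)|$. Our main result is
$$\mathbb P\Big(\frac{D_n^2}{2\Lambda^*}-\log\frac1a+\frac32\log\log\frac1a-\log\Gamma^*\le y\Big)\longrightarrow\frac1{I_0(e^{-y/2})^2}.\tag{1.1}$$
Here $\Lambda^*$ is the maximum of a weighted local time $\Lambda$ of $V$, and $\Gamma^*$ is an explicit functional of local times at the maximizer. The limit does not depend on the model, the number of factors or the noise. A pivotal form of the result gives exact uniform confidence bands.

The form of (1.1) has a simple explanation. Errors at levels much more than $a$ apart are nearly independent, so the supremum is an extreme value. The variance at level $x$ is $\Lambda(x)$, so the extreme occurs near the maximizer of $\Lambda$. There $\Lambda$ is rough and resembles a two-sided Bessel process. The limit is therefore a Gumbel variable shifted by an exponential functional of that process.

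The proof has two main difficulties. First, the errors and their variance profile are driven by the same Brownian motion, so conditioning on $V$ does not leave a Gaussian field. We condition on a coarse skeleton and compare a martingale with a Gaussian vector far in the tails. Second, in a multifactor model we know no Ray–Knight theorem for $\Lambda$. We obtain its shape at the maximum by replacing its fine structure with independent Brownian bridges. This result, Theorem 2, involves no statistics.

The closest statistical work is that of Li, Todorov and Tauchen [15]. Without noise, they bound the error of the occupation time by $O_p(n^{-1/4+\iota})$ for every $\iota>0$ and give no limit law for it. Their Gumbel theorem concerns the spot estimator under constant volatility. Central limit theorems are known for smooth test functions [12] and under long-span asymptotics, where the spot estimation error is made negligible [8]. Uniform consistency has been extended to pure-jump prices [5]. For directly observed processes, [1, 9, 17] study occupation times at a fixed level, and [13] gives almost sure uniform rates for local time.

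We borrow several ideas. These are the martingale correction of Jacod [10], the extreme-value approach to bands of Bickel and Rosenblatt [4], smooth maxima and Gaussian completion [3, 7], and the Bessel description of Brownian maxima [2]. Extremes of Gaussian processes with an independent random variance are studied in [20].

Our assumptions are stronger than those needed for consistency in [16]. We do not treat jumps in $V$, rough $V$, or overlapping windows, and we make no minimax claim.

Section 2 gives the general theory, Section 3 applies it to high-frequency prices, and Section 4 concludes. The proofs are in Section 5.

*Notation.* We write $\xrightarrow{st}$ for stable convergence to a limit independent of the driving Brownian motion. The standard normal density is $\phi$, and $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. We write $X_n\prec r_n$ if $\|X_n\|_p\le K_{p,\iota}\,a^{-\iota}r_n$ for all $p\ge1$ and $\iota>0$, uniformly in any indices. This relation is preserved by conditional expectations and by maxima over polynomially many indices. The positive constants $K,c,\kappa$ may change from line to line.

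## 2. A Kolmogorov–Smirnov theorem for occupation measures

### 2.1. Empirical occupation measure

Let $B$ be a Brownian motion of any finite dimension.

**Assumption 1.** *$V$ is the first coordinate of a solution of $dZ_t=b(Z_t)dt+\varsigma(Z_t)dB_t$ in $\mathbb R^q$, with $Z_0$ nonrandom and $b,\varsigma\in C_b^\infty$. The first row $\eta^\top$ of $\varsigma$ satisfies $\inf|\eta|>0$.*

Write $\eta_t=\eta(Z_t)$ and $\tau_t=|\eta_t|$. The boundedness conditions are removed by localization in Section 3.

Let $a=a_n\to0$, $l_n=\log(1/a)$ and $t_i=ia^2$. On each complete block $(t_i,t_{i+1}]$ we have an estimator $\widehat V_i$, and the last one is also used on the remainder of $[0,1]$. This defines $\widehat V_t$ and $\mathbb F_ng=\int_0^1g(\widehat V_s)ds$. Put
$$\xi_i=\frac{\widehat V_i-V_{t_i}}a,\qquad U_i(u)=\frac{V_{t_i+ua^2}-V_{t_i}}a,\quad 0\le u\le1.$$

We compare each block with an ideal one. Let $W$ be a standard Brownian motion and $\zeta$ an independent standard normal variable. For $\theta=(\tau^2,\omega^2)$ we consider two schemes:
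$$\text{averaging: }\ \xi=\tau\int_0^1W_u\,du+\omega\zeta;\qquad\text{sampling: }\ \xi=\tau W_1,\ \ \omega=0 .$$
In both schemes $s^2=\operatorname{Var}\xi$.

**Assumption 2.** *Fix one of the schemes. There are a nonnegative function $\omega^2\in C_b^\infty$ and filtrations $(\mathcal F^n_t)$, for which $B$ is a Brownian motion, such that the following hold after changing $O_p(1)$ of the $\widehat V_i$. Each $\widehat V_i$ is $\mathcal F^n_{t_{i+1}}$-measurable, and the $\xi_i$ are bounded in every $L^p$. Conditionally on $\mathcal F^n_{t_i}$, and with $\theta$ evaluated at $\theta_{t_i}=(\tau_{t_i}^2,\omega^2(Z_{t_i}))$:*

*(i) the Kolmogorov distance between the laws of $\xi_i$ and $\xi$ is $\prec a$;*

*(ii) for some $\kappa_0>0$, the Prokhorov distance between the laws of $(\xi_i,U_i(u))$ and $(\xi,\tau W_u)$ is $\prec a^{\kappa_0}$, uniformly in $u$.*

Let $\mathcal G_M$ be the class of monotone functions with values in $[0,1]$. Since $\mathbb F_n$ and $\mathbb F$ are probability measures,
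$$D_n=a^{-3/2}\sup_x|\mathbb F_n(x)-\mathbb F(x)|=a^{-3/2}\sup_{g\in\mathcal G_M}|\mathbb F_ng-\mathbb Fg|.$$

### 2.2. Limit theorems

For $\lambda\in\mathbb R$ put $\gamma=\tau^2\lambda^2/2$ and
$$k_\theta(\lambda)=\frac{e^{-s^2\lambda^2/2}}{1-e^{-\gamma}}-\frac1\gamma,\qquad
\Psi_\theta(\lambda)=\mathbb E\Big|e^{i\lambda\xi}-\int_0^1e^{i\lambda\tau W_u}du+k_\theta(\lambda)(e^{i\lambda\tau W_1}-1)\Big|^2 .$$
Define $\rho(\theta)=(2\pi)^{-1}\int\Psi_\theta(\lambda)\lambda^{-2}d\lambda$. Expanding the square gives, for averaging,
$$\Psi_\theta=1-2\int_0^1e^{-\lambda^2(s^2-\tau^2u(1-u))/2}du+\frac{2(\gamma-1+e^{-\gamma})}{\gamma^2}+2(1-e^{-\gamma})k_\theta^2,\qquad s^2=\frac{\tau^2}3+\omega^2.\tag{2.1}$$
For sampling it gives $\Psi_\theta=\coth(\gamma/2)-2/\gamma$. The partial fraction expansion of $\coth$ then yields $\rho=\rho_0\tau$, where $\rho_0=(2\pi)^{-3/2}\sum_{j\ge1}j^{-3/2}$. In both schemes $\rho$ is smooth and positive.

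Let $L_t^x$ be the continuous density in $x$ of the time spent by $V$ up to time $t$. Set
$$L(x)=L_1^x,\qquad\Lambda(x)=\int_0^1\rho(\theta_t)\,dL_t^x,\qquad Q(x)=4\int_0^1\frac{\rho(\theta_t)^2}{\tau_t^2}\,dL_t^x,\qquad\Lambda^*=\max_x\Lambda(x).$$
The function $Q$ is the rate of quadratic variation of $\Lambda$ in the space variable. Finally, let
$$\nu_n(z)=\frac{z}{a\sqrt{2\pi}}\int_{\{\Lambda>0\}}\frac{L(x)}{\Lambda(x)^{3/2}}\exp\Big(-\frac{z^2}{2\Lambda(x)}\Big)dx.\tag{2.2}$$

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) For distinct $x_1,\dots,x_J$, the variables $a^{-3/2}(\mathbb F_n-\mathbb F)(x_j)$ converge jointly and stably to $\Lambda(x_j)^{1/2}\zeta_j$, where the $\zeta_j$ are independent standard normal variables, independent of $B$.*

*(b) $D_n^2/(2l_n)\to\Lambda^*$ in probability.*

*(c) $\nu_n(D_n)\xrightarrow{st}\mathcal E$, a standard exponential variable.*

Parts (a) and (b) rule out a Donsker theorem. If $r_n(\mathbb F_n-\mathbb F)$ is bounded in probability in the supremum norm, then $r_na^{3/2}\to0$, so all its marginals vanish in the limit.

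To make (c) explicit, we need the behavior of $\Lambda$ at its maximum. Let $T_1,T_2$ be independent copies of $\int_0^\infty e^{-2\mathsf R_t}dt$, where $\mathsf R$ is a three-dimensional Bessel process started at zero.

**Theorem 2.** *Let Assumption 1 hold. Define $\Lambda$ and $Q$ as above, with any $C_b^\infty$ function of $Z_t$ that is bounded away from zero and positive in place of $\rho(\theta_t)$. Then $\Lambda$ almost surely has a unique maximizer $x^*$, and as $\lambda\to\infty$,*
$$\Xi(\lambda)=\frac{\lambda^2}4\int Q(x)\,e^{-\lambda(\Lambda^*-\Lambda(x))}dx\ \xrightarrow{st}\ T_1+T_2 .$$

We can now state the main result.

**Theorem 3.** *Under Assumptions 1 and 2, with $\Gamma^*=8L(x^*)\Lambda^*/(\sqrt\pi\,Q(x^*))$,*
$$\frac{D_n^2}{2\Lambda^*}-l_n+\frac32\log l_n-\log\Gamma^*\ \xrightarrow{st}\ \mathcal K,\qquad\mathbb P(\mathcal K\le y)=\frac1{I_0(e^{-y/2})^2}.$$

**Example (Direct observation).** Take $a^2=1/n$ and $\widehat V_i=V_{t_{i+1}}$. Then $\mathbb F_n$ is the empirical measure of $V_{1/n},\dots,V_1$, and Assumption 2 holds with the sampling scheme. For standard Brownian motion, with $L^*=\max L$, we obtain
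$$\frac{n^{3/2}\sup_x|\mathbb F_n(x)-\mathbb F(x)|^2}{2\rho_0L^*}-\frac{\log n}2+\frac32\log\frac{\log n}2-\log\frac{2L^*}{\sqrt\pi\rho_0}\ \xrightarrow{st}\ \mathcal K.\qquad\square$$

### 2.3. Uniform confidence bands

The function $\nu_n$ can be estimated from the $\widehat V_i$ alone. With $J=\lceil1/a\rceil$, let
$$q_{i,j}=\frac1{Ja^2}\sum_{l=i}^{i+J-1}(\widehat V_{l+j}-\widehat V_l)^2,\qquad\hat\tau_i^2=q_{i,2}-q_{i,1},\qquad\hat\omega_i^2=\Big(\frac{q_{i,1}}2-\frac{\hat\tau_i^2}3\Big)^+ .$$
In the sampling scheme, take $\hat\omega_i=0$. Put $\hat\rho_i=\rho(\hat\tau_i^2,\hat\omega_i^2)\wedge l_n$ if $\hat\tau_i^2$ is defined and positive, and $\hat\rho_i=1$ otherwise.

With the kernel $\mathsf K_b(v)=b^{-1}(1-|v|/b)^+$ and $b=a^{1/4}$, set
$$\widehat L(x)=a^2\sum_i\mathsf K_b(\widehat V_i-x),\qquad\widehat\Lambda(x)=a^2\sum_i\hat\rho_i\,\mathsf K_b(\widehat V_i-x).$$
Define $\hat\nu_n$ by (2.2) with these estimates. Let $\hat z_n$ be the largest solution of $\hat\nu_n(z)=-\log(1-\alpha)$, or zero if there is none.

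**Theorem 4.** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ and every event $E\in\sigma(B)$ of positive probability,*
$$\mathbb P\big(|\mathbb F_ng-\mathbb Fg|\le a^{3/2}\hat z_n\text{ for all }g\in\mathcal G_M\ \big|\ E\big)\to1-\alpha .$$

Inverting the band gives simultaneous intervals for all occupation quantiles. Bands for two periods, combined by Bonferroni's inequality, give tests for comparisons such as those in [16].

## 3. Applications

### 3.1. Occupation times of volatility and beta

Consider a vector of log prices
$$X_t=X_0+\int_0^tb^X_sds+\int_0^t\sigma_sdB_s+X^J_t .$$
The drift $b^X$ is adapted and locally bounded, and $X^J$ is piecewise constant with finitely many jumps. We observe $Y_{j/n}=X_{j/n}+v_{j/n}^{1/2}\chi_j$. The $\chi_j$ are i.i.d. and independent of everything else, with mean zero, identity covariance and all moments. Let $c_t=\sigma_t\sigma_t^\top$ and $V_t=f(c_t,v_t)$.

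**Assumption 3.** *$\sigma_t$ and $v_t^{1/2}$ are smooth functions of a diffusion $Z^\circ$ driven by $B$. This diffusion starts at a fixed point, has smooth coefficients on an open set, and stays in that set on $[0,1]$. The function $f$ is smooth on an open set containing the values of $(c,v)$. Almost surely, the diffusion coefficient of $V$ does not vanish on $[0,1]$.*

This permits any number of factors, leverage and smooth intraday patterns. It includes the Heston variance under Feller's condition. Let $H$ be the symmetric matrix such that the derivative of $f$ in $c$ is $\operatorname{tr}(H\,dc)$. Write $\Delta_jY=Y_{j/n}-Y_{(j-1)/n}$, and fix $\vartheta>0$ and $\varpi\in(0,1/2)$.

Suppose first that $v=0$. Take $k=\lfloor\vartheta n^{1/2}\rfloor$ and $u_n\asymp n^{-\varpi}$. As in [15], use $\widehat V_i=f(\hat c_i,0)$, where
$$\hat c_i=\frac nk\sum_{j=ik+1}^{(i+1)k}\Delta_jY\Delta_jY^\top1_{\{|\Delta_jY|\le u_n\}}.$$
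The relevant noise level is
$$\omega^2=2\vartheta^{-2}\operatorname{tr}\{(Hc)^2\}.\tag{3.1}$$
For a beta, $f=c_{12}/c_{11}$, this equals $(c_{11}c_{22}-c_{12}^2)/(\vartheta c_{11})^2$.

### 3.2. The noisy setting

We use pre-averaging [11]. Let $w\not\equiv0$ be continuous, zero outside $(0,1)$, and piecewise $C^1$ with piecewise Lipschitz derivative. Take $h=\lfloor\vartheta'n^{1/2}\rfloor$ with $\vartheta'>0$, $k=\lfloor\vartheta n^{3/4}\rfloor$ and $u_n\asymp(h/n)^\varpi$. Define
$$\widetilde Y_j=\sum_{l=1}^{h-1}w(l/h)\Delta_{j+l}Y,\qquad\varphi_n=\frac1h\sum_lw(l/h)^2,\qquad\bar\varphi_n=h\sum_l\{w(l/h)-w((l-1)/h)\}^2 .$$
The spot estimator is $\widehat V_i=f(\hat c_i,\hat v_i)$, where
$$\hat v_i=\frac1{2k}\sum_{j=ik+1}^{(i+1)k}\Delta_jY\Delta_jY^\top,\qquad
\hat c_i=\frac{n}{(k-h+1)h\varphi_n}\sum_{j=ik}^{(i+1)k-h}\widetilde Y_j\widetilde Y_j^\top1_{\{|\widetilde Y_j|\le u_n\}}-\frac{n\bar\varphi_n}{h^2\varphi_n}\hat v_i .$$
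Up to edge weights in $\hat v_i$, this is the estimator of [16], with a window just shorter than those allowed there. The noise level is now
$$\omega^2=\frac{4\vartheta'}{\vartheta^2}\int_0^1\operatorname{tr}\{(H\Gamma_u)^2\}du,\qquad
\Gamma_u=\frac{c\int w(t)w(t+u)dt+\vartheta'^{-2}v\int w'(t)w'(t+u)dt}{\int w(t)^2dt}.\tag{3.2}$$

**Theorem 5.** *Under Assumption 3, the conclusions of Theorems 1–4 hold for both estimators, with the averaging scheme, $a^2=k/n$, and $\omega^2$ given by (3.1) or (3.2). In particular, $\sup_{g\in\mathcal G_M}|\mathbb F_ng-\mathbb Fg|$ has exact order $n^{-3/8}\sqrt{\log n}$ in Section 3.1 and $n^{-3/16}\sqrt{\log n}$ in Section 3.2.*

## 4. Conclusion

For nondegenerate components of smooth diffusions, the blockwise plug-in occupation measure obeys a universal Kolmogorov–Smirnov law, with or without the noise considered here. Its pivotal form gives exact uniform bands. Whether the law survives infinitely many jumps in $V$, or rough dynamics, remains open.

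## 5. Proofs

### 5.1. Preliminaries

Changing $O_p(1)$ estimators changes $D_n$ by $O_p(a^{1/2})$. By Lemma 6 below this is negligible, so we ignore such changes except in the proof of Theorem 4.

The process $\theta_t$ takes values in a compact set $\Theta$ on which $\tau>0$. We write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F^n_{t_i}]$, $\theta_i=\theta_{t_i}$ and $y_i=(x-V_{t_i})/a$. We abbreviate Burkholder–Davis–Gundy to BDG.

Girsanov's theorem and the Barlow–Yor inequality [18, Chapter XI] give
$$\big\|\sup_x(L^x_{t+r}-L^x_t)\big\|_p\le K_p\sqrt r .$$
Since $\sup_u|U_i(u)|\prec1$, it follows that for $A\ge1$ and any time interval of length $r\ge a^2$,
$$\#\{\text{blocks in that interval with }|y_i|\le A\}\prec A\sqrt r/a.\tag{5.1}$$

Let $w$ be a $C_b^\infty$ function of $Z$. For $x<y$, Tanaka's formula and integration by parts give
$$\int_0^tw\,(dL^y-dL^x)=2\int_0^tw\tau^{-2}1_{\{x<V\le y\}}\eta^\top dB+O_{L^p}(y-x),\tag{5.2}$$
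uniformly in $t\le1$. By Kolmogorov's criterion, $L_t^x$, $\Lambda$ and $Q$ are Hölder in $x$ of every order below $1/2$. The Hölder constants can be taken independent of $t$ and have all moments.

If a weight $w$ is only $\alpha$-Hölder in time, freeze it on a mesh $r$ and sum by parts. The error is of order $r^\alpha+|x-y|^{1/3}/r$. Optimizing over $r$ gives
$$\Big|\int_0^1w\,(dL^y-dL^x)\Big|\le\mathsf H\,\|w\|_{C^\alpha}|x-y|^\kappa,\tag{5.3}$$
where $\mathsf H$ has all moments.

Next define
$$g_\theta(y)=\frac1{2\pi}\int\frac{\sin\lambda y}\lambda k_\theta(\lambda)d\lambda,\qquad
d_\theta(y)=1_{\{\xi\le y\}}-\int_0^11_{\{\tau W_u\le y\}}du+g_\theta(y-\tau W_1)-g_\theta(y),$$
$$\Gamma_\theta(y,u)=\mathbb E[d_\theta(y)d_\theta(y+u)],\qquad R_\theta(u)=\int\Gamma_\theta(y,u)dy,\qquad C_x(u)=\int_0^1R_{\theta_t}(u)\,dL_t^x.$$

**Lemma 1.** *The following hold uniformly on $\Theta$.*

*(a) $g_\theta$ is bounded and Lipschitz. It equals $\frac12k_\theta(0)\operatorname{sgn}y$ plus a function that, together with its $\theta$-gradient, is $O(e^{-c|y|})$.*

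*(b) $\mathbb Ed_\theta(y)=0$ and $\|d_\theta(y)\|_2\le Ke^{-c|y|}$. Moreover, $\Gamma_\theta(y,u)$ is Hölder in $(\theta,y)$ and $R_\theta(u)$ is Hölder in $\theta$, uniformly in $u$.*

*(c) $R_\theta(u)=\rho(\theta)-|u|/2+O(u^2)$ and $|R_\theta(u)|\le Ke^{-c|u|}$. For every $u_0>0$, the difference $\rho(\theta)-|R_\theta(u)|$ is bounded away from zero on $|u|\ge u_0$.*

*Proof.* The function $k_\theta$ is even and analytic in a strip around the real axis, with $k_\theta(0)=1/2-s^2/\tau^2$. In that strip, $k_\theta$ and its $\theta$-gradient are $O(|\lambda|^{-2})$ at infinity. Since $k_\theta$ is the Fourier transform of $g_\theta'$, shifting the contour proves (a). The exponential bounds in (b) and (c) follow.

The Fourier–Stieltjes transform of $d_\theta$ is the variable inside the modulus in the definition of $\Psi_\theta$. Its mean is zero by the choice of $k_\theta$, so $\mathbb Ed_\theta=0$. The variables $\xi$ and $\tau W_u$ have densities bounded by $K$ and $K/\sqrt u$. Hence, with all $\theta$ realized on the same $(W,\zeta)$, the map $(\theta,y)\mapsto d_\theta(y)$ is Hölder in $L^2$. This proves (b).

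By Plancherel's identity,
$$R_\theta(u)=\frac1{2\pi}\int\cos(\lambda u)\Psi_\theta(\lambda)\lambda^{-2}d\lambda .$$
The explicit formulas show that $\Psi_\theta=1+O(1\wedge\lambda^{-2})$, which gives the expansion in (c). They also give
$$\rho\pm R_\theta(u)\ge\frac1{4\pi}\int_{|\lambda|>K}(1\pm\cos\lambda u)\lambda^{-2}d\lambda,$$
and this proves the last claim. $\square$

**Lemma 2.** *Uniformly in $x$ and $u$, $\ a\sum_i\Gamma_{\theta_i}(y_i,u)-C_x(u)\prec a^\kappa$.*

*Proof.* Let the integer $J$ be a small power of $1/a$, and put $j=i-J$. The first and last $J$ terms contribute $O(aJ)$. Since $y_i-y_j\prec\sqrt J$, only indices with $|y_j|\le J^{3/4}$ matter. By (5.1) there are $\prec J^{3/4}/a$ of them. We make four replacements.

1. Replace $(\theta_i,y_i)$ by $(\theta_j,\ y_j-\eta_{t_j}^\top(B_{t_i}-B_{t_j})/a)$. The arguments move by $\prec Ja$, so the cost is $\prec J^{3/4}(Ja)^\kappa$.
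2. Replace each term by its $\mathbb E_j$-expectation. The differences form $J$ martingales, so the cost is $\prec J^2a^{1/2}$.
3. Let $\phi_v$ be the $N(0,v)$ density. The conditional expectation is $R_{\theta_j}(u)\phi_{J\tau_{t_j}^2}(y_j)+O(1/J)$. Dropping the remainder costs $\prec J^{-1/4}$.
4. Replace the resulting sum by its time integral, at a cost $\prec J^{3/4}(J^{-1}+a^\kappa)$.

By the occupation formula, that integral equals
$$\int dy\int_0^1R_{\theta_t}(u)\,\phi_{\tau_t^2}(y)\,dL_t^{x-a\sqrt Jy}.$$
By (5.3) it differs from $C_x(u)$ by $\prec(a\sqrt J)^\kappa$. $\square$

### 5.2. Proofs of Theorems 1 and 4

Put $m=\lceil a^{-1/8}\rceil$ and $\mathcal H=\sigma(B_{j/m}:j\le m)$. Let $A=a^{-\varepsilon}$, where $\varepsilon>0$ is small.

**Lemma 3.** *There are sums $M(x)=\sum_iX_i(x)$ of martingale differences for the filtration $\mathcal H_i=\mathcal F^n_{t_i}\vee\mathcal H$, with $|X_i(x)|\le K\sqrt a$ and $X_i(x)=0$ when $|y_i|>A$. For some $\kappa>0$ independent of $\varepsilon$, they satisfy*
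$$a^{-3/2}(\mathbb F_n-\mathbb F)(x)-M(x)\prec Aa^\kappa,\qquad\langle M(x),M(x')\rangle-C_x\Big(\frac{x'-x}a\Big)\prec Aa^\kappa .$$
*Here $\langle\cdot,\cdot\rangle$ is the terminal predictable covariation.*

*Proof.* Step 1. Define $d_i(y)$ like $d_{\theta_i}(y)$, with $(\xi_i,U_i)$ in place of $(\xi,\tau W)$. Since $y_{i+1}=y_i-U_i(1)$,
$$a^{-2}(\mathbb F_n-\mathbb F)(x)=\sum_id_i(y_i)+\sum_{i\ge1}\{g_{\theta_i}(y_i)-g_{\theta_{i-1}}(y_i)\}+O(1).$$
We claim that the second sum is $\prec1$, and split it according to Lemma 1(a). The decaying part has $\prec1/a$ relevant terms, each $\prec a$. In the sign part, replacing $\operatorname{sgn}y_i$ by $\operatorname{sgn}y_{i-1}$ changes $\prec1/a$ terms, each by $\prec a$. What remains is the integral of a bounded adapted process against the Itô process $k_{\theta_t}(0)/2$. This proves the claim.

Step 2. The path $U_i$ differs from the conditionally Brownian path $\eta_{t_i}^\top(B_{t_i+ua^2}-B_{t_i})/a$ by $\prec a$. Assumption 2(i), Lemma 1 and the density bounds in its proof therefore give
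$$\sup_y|\mathbb E_id_i(y)|\prec a.$$
Expand the product $d_i(y)d_i(y')$. Each term involves only $\xi_i$, only $U_i$, or a pair $(\xi_i,U_i(u))$. Thus Assumption 2(ii) and the same density bounds give
$$\sup_{y,u}|\mathbb E_i[d_i(y)d_i(y+u)]-\Gamma_{\theta_i}(y,u)|\prec a^\kappa .$$
Terms with $|y_i|>A$ are negligible to every polynomial order. By (5.1) and Lemma 2, the two estimates of the lemma hold in the filtration $\mathcal F^n_{t_i}$ for
$$X_i^0=\sqrt a\,1_{\{|y_i|\le A\}}\{d_i(y_i)-\mathbb E_id_i(y_i)\}.$$

Step 3. Discard block $i$ if $(t_i,t_i+\sqrt a\,]$ contains a point $j/m$. By (5.1), the discarded blocks have total conditional variance $\prec Aa^{1/8}$. By BDG their sum is $\prec\sqrt A\,a^{1/16}$.

For a retained block, let $T$ be the next point $j/m$. Conditioning additionally on $\mathcal H$ multiplies the conditional law on $\mathcal F^n_{t_{i+1}}$ by a Brownian bridge likelihood ratio. This ratio changes the law of the normalized block increment of $B$ from $N(0,I)$ to $N(\sqrt p\,z,(1-p)I)$, where
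$$p=\frac{a^2}{T-t_i}\le a^{3/2},\qquad z=\frac{B_T-B_{t_i}}{\sqrt{T-t_i}}\prec1 .$$
The change in total variation is therefore $\prec a^{3/4}$.

Set $X_i=X_i^0-\mathbb E[X_i^0\mid\mathcal H_i]$ on retained blocks, and $X_i=0$ otherwise. The recentering changes the sum by $\prec Aa^{1/4}$ and the covariation by $\prec Aa^{3/4}$. $\square$

The next lemma is a Lindeberg bound in which the tail probability offsets the dimension.

**Lemma 4.** *Let $M$ be the terminal value of a martingale in $\mathbb R^p$, started at zero, whose increments are bounded by $\delta\le1$ in the maximum norm. Let $G\sim N(0,\Sigma)$, $e>0$ and $\sigma^2=\max_x\Sigma_{xx}+e$. Suppose that $\lambda=z/\sigma^2$ satisfies $1\le\lambda\le\beta$ and $\lambda^3\delta\le1$. Put*
$$F(y)=\exp\Big(-\sum_{x,\pm}e^{\beta(\pm y_x-z)}\Big).$$
*Then*
$$|\mathbb EF(M)-\mathbb EF(G)|\le\mathbb P(\|\langle M\rangle-\Sigma\|_{op}>e)+K\beta\sqrt{e\log2p}+K\beta^3\delta p\exp\Big(2\sigma^2-\frac{z^2}{2\sigma^2}\Big).$$

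*Proof.* Stop the martingale just before its predictable covariation ceases to be dominated by $\Sigma+eI$. For the stopped martingale put
$$\Sigma_j=\Sigma+eI-\langle M\rangle_j\succeq0,\qquad u_j=\mathbb EF(M_j+\Sigma_j^{1/2}N),$$
where $N$ is an independent standard normal vector. The function $F$ is $\beta$-Lipschitz in the maximum norm. On the event $\|\langle M\rangle-\Sigma\|_{op}\le e$, no stopping occurs and the final $\Sigma_j$ is at most $2eI$. The first two terms of the bound therefore cover the errors at the initial and final $u_j$.

Let $E_{x,\pm}=e^{\beta(\pm y_x-z)}$, and let $E$ be their sum. By Hölder's inequality,
$$|F'''(y)[h,h,h]|\le\beta^3e^{-E}(1+3E+E^2)\sum_{x,\pm}E_{x,\pm}|h_x|^3\le K\beta^3\sum_{x,\pm}e^{\lambda(\pm y_x-z)}|h_x|^3 .$$
The last step uses $E_{x,\pm}\wedge1\le E_{x,\pm}^{\lambda/\beta}$.

Expand $u_j-u_{j-1}$ around $M_{j-1}+\Sigma_j^{1/2}N$. This compares the $j$th increment with a Gaussian one having the same conditional covariance, so the first two orders cancel. With $v_j=\langle M_x\rangle_j\le\sigma^2$, we obtain
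$$\sum_j|u_j-u_{j-1}|\le K\beta^3\delta\,e^{-\lambda z+\lambda^2\sigma^2/2}\sum_{x,\pm}\sum_j\mathbb E\big[e^{\pm\lambda M_{j-1,x}-\lambda^2v_{j-1}/2}(v_j-v_{j-1})\big].$$
Because $\lambda^3\delta\le1$, the process $S_j=\exp\{\pm\lambda M_{j,x}-(\lambda^2/2+2)v_j\}$ satisfies
$$\mathbb E[S_{j-1}-S_j]\ge\tfrac12\mathbb E[S_{j-1}(v_j-v_{j-1})].$$
Each inner sum is thus at most $2\exp(2\sigma^2)$. $\square$

The same supermartingale gives, for each coordinate,
$$\mathbb P(|M_x|>z,\ \langle M_x\rangle\le\sigma^2)\le2\exp\Big(2\sigma^2-\frac{z^2}{2\sigma^2}\Big).\tag{5.4}$$

**Lemma 5.** *Let $G$ be a centered stationary Gaussian process with covariance $\int R_\theta(u)\mu(d\theta)$, where $\mu$ is a nonzero finite measure on $\Theta$. Let $L$ be the mass of $\mu$ and $\Lambda$ the variance of $G$. As $z\to\infty$, uniformly in $\mu$ and $1\le T\le e^{z^2/8}$,*
$$\mathbb P\big(\sup_{[0,T]}|G|>z\sqrt\Lambda\big)\sim T(L/\Lambda)z\phi(z).$$

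*Proof.* Normalize $G$ to unit variance. Its correlation is $1-(L/2\Lambda)|u|+O(u^2)$, and $L/\Lambda$ stays in a compact subset of $(0,\infty)$.

Pickands' theorem [14, Chapter 12] states that a stationary Gaussian process with correlation $e^{-D|u|}$ exceeds $z$ on $[0,d]$ with probability asymptotic to $Ddz\phi(z)$. Apply Slepian's inequality with $D=(L/2\Lambda)(1\pm Kd)$. For small $d$, this determines the exceedance probability of each sign on $[0,d]$ up to a factor $1+O(d)$. A union bound gives the upper estimate.

For the lower estimate, use intervals of length $d$ separated by $d^2$, and apply Bonferroni's inequality. A double exceedance forces some sum $\pm G(u)\pm G(u')$ above $2z$. By Borell's inequality this has probability at most $K\exp\{-z^2/(1+\varrho)+Kz\}$, where $\varrho$ is the largest signed correlation involved. By Lemma 1(c), $\varrho$ is bounded away from one, and only $O(T)$ pairs of intervals have $\varrho>1/3$. These pairs and the $O(T^2)$ others together contribute $o(T\phi(z))$. Finally let $d\to0$. $\square$

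**Lemma 6.** *Let $L',\Lambda'\ge0$ be random functions with $\int L'=O_p(a^{-1/2})$ and $\sup(|L'-L|+|\Lambda'-\Lambda|)=O_p(a^\kappa)$. Define $\nu_n'$ by (2.2) with these functions. Uniformly over $z^2/(\Lambda^*l_n)\in[3/2,3]$ and $|z'-z|\le a^\kappa$,*
$$\nu_n'(z')/\nu_n(z)=1+o_p(1),\qquad\nu_n(z)=a^{-1+o_p(1)}e^{-z^2/(2\Lambda^*)}.$$

*Proof.* The second formula is Laplace's principle for the continuous function $\Lambda$. On $\{\Lambda>\Lambda^*/2\}$ both $L$ and $\Lambda$ are bounded below, so the ratio of the integrands tends to one. The function $v^{-3/2}e^{-z^2/2v}$ increases for $v\le z^2/3$. Hence the remaining region contributes at most $a^{-3/2+o_p(1)}e^{-z^2/\Lambda^*}=o_p(\nu_n(z))$ to either integral. $\square$

**Proof of Theorem 1.** Step 1 (approximating the variance). Let $\tilde Z$ be the piecewise constant Euler scheme with step $1/m$. It is $\mathcal H$-measurable and $\sup|\tilde Z-Z|\prec a^{1/16}$. With $b=a^{1/64}$, put
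$$\tilde L(x)=\int_0^1\mathsf K_b(\tilde V_t-x)dt,\qquad\tilde C_x(u)=\int_0^1R_{\tilde\theta_t}(u)\mathsf K_b(\tilde V_t-x)dt,\qquad\tilde\Lambda(x)=\tilde C_x(0).$$
Define $\tilde Q$ in the same way. By (5.3), these functions approximate $L,C,\Lambda,Q$ uniformly with errors $O_p(a^\kappa)$.

Part (a) follows from Lemma 3 and the martingale central limit theorem, applied conditionally on $\mathcal H$. Here and below, convergence conditionally on $\mathcal H$ implies stable convergence. Indeed, $\mathbb E[Y\mid\mathcal H]\to Y$ in $L^1$ for every bounded functional $Y$ of $B$ on $[0,1]$.

Step 2 (discretization). Choose $\varepsilon<\kappa/10$, where $\kappa\le1/16$ is small enough for all preceding estimates. With probability tending to one, $V$ and $\widehat V$ stay in $[-A,A]$. By monotonicity, restricting the supremum in $D_n$ to $a^2\mathbb Z$ costs $O_p(\sqrt a)$.

If $|x-x'|\le a/A$, Lemmas 1 and 3 give $\langle M(x)-M(x')\rangle\prec1/A$. Burkholder's inequality for martingales with bounded increments then gives $M(x)-M(x')\prec A^{-1/2}$.

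Cover $[-A,A]$ by consecutive cells of length $a^{7/8}$, with left endpoints $x_j$. Let $\mathcal X$ consist of the points of $(a/A)\mathbb Z$ in these cells. We have shown that
$$D_n=\max_{x\in\mathcal X}|M(x)|+O_p(A^{-1/3}).\tag{5.5}$$

Define $\tilde\nu_n$ by (2.2), using the values $\tilde L(x_j),\tilde\Lambda(x_j)$ on the $j$th cell. Fix $t>0$, and let $z_n$ be the largest solution of $\tilde\nu_n(z)=t$. This is $\mathcal H$-measurable. By Lemma 6 it exists with probability tending to one, and $z_n^2/(2l_n)\to\Lambda^*$.

Step 3 (Gaussian comparison). Delete the last $3aA$ of each cell, leaving a grid $\mathcal X'$. Conditionally on $\mathcal H$, let $G$ be centered Gaussian and independent across cells, with covariance $\tilde C_{x_j}((x'-x)/a)$ in cell $j$. Let $\Sigma$ be its covariance matrix on $\mathcal X'$.

When $|x-x'|>2aA$, the entry of $\langle M\rangle$ is zero and that of $\Sigma$ is $O_p(e^{-cA})$. Each row has $O(A^2)$ other entries. These involve points of the same cell, and there the two matrices differ by $O_p(A^2a^\kappa)$. Hence
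$$\|\langle M\rangle-\Sigma\|_{op}=O_p(A^4a^\kappa)=o_p(1/A).$$

Apply Lemma 4 conditionally on $\mathcal H$, with $e=1/A$, $\beta=A^{1/4}$, $\delta=K\sqrt a$, $p=O(A^2/a)$ and $z=z_n+O(A^{-1/8})$. Since $e^{-z^2/2\sigma^2}=a^{1+o_p(1)}$, the bound tends to zero. The function $F$ is $1-o(1)$ when $\max|y_x|\le z-A^{-1/8}$, and $o(1)$ when $\max|y_x|\ge z+A^{-1/8}$.

There are $O(A^3a^{-7/8})$ deleted points. By (5.4), with conditional probability tending to one, none of them has $|M(x)|>z_n-A^{-1/8}$.

Step 4 (the Gaussian maximum). By Lemma 1(c) and the Gaussian modulus of continuity, the maximum of $|G|$ on $\mathcal X'$ is within $O_p(A^{-1/3})$ of its supremum on the shortened cells. Apply Lemma 5 in each cell, with $T\sim a^{-1/8}$.

For $z=z_n+O(A^{-1/8})$, the exceedance probabilities of the cells are uniformly small. Their sum is $(1+o_p(1))\tilde\nu_n(z)$, which tends to $t$ by Lemma 6. Independence across cells, Step 3 and (5.5) now give
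$$\mathbb P(D_n\le z_n\mid\mathcal H)\to e^{-t}\quad\text{in probability}.$$
Taking $t$ small and large proves (b). The function $\tilde\nu_n$ is strictly decreasing beyond $\max\tilde\Lambda^{1/2}$, and $\tilde\nu_n(D_n)/\nu_n(D_n)\to1$ by Lemma 6. Therefore
$$\mathbb P(\nu_n(D_n)\ge t\mid\mathcal H)\to e^{-t}\quad\text{in probability},\tag{5.6}$$
which proves (c). $\square$

**Proof of Theorem 4.** Assumption 2(ii) and the moment bounds determine the first two conditional moments of $(\xi_l,U_l(1))$ up to $\prec a^\kappa$. For $j=1,2$ it follows that
$$a^{-2}\mathbb E_l(\widehat V_{l+j}-\widehat V_l)^2=(j-\tfrac13)\tau_{t_l}^2+2\omega_{t_l}^2+O_\prec(a^\kappa)$$
in the averaging scheme. In the sampling scheme the leading term is $j\tau_{t_l}^2$. The centered summands of $q_{i,j}$ form at most three martingales, so BDG gives $\hat\rho_i-\rho(\theta_i)\prec a^\kappa$.

This estimate may fail for $O_p(1/a)$ indices, which lie at the end of the sample or near a changed estimator. They contribute $O_p(al_n/b)$ to $\widehat\Lambda$. Replacing $\widehat V_i$ by $V_t$ inside the kernel costs $\prec a/b^2$. By (5.3), the pair $(\widehat L,\widehat\Lambda)$ satisfies the hypotheses of Lemma 6.

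Thus $\hat\nu_n(D_n)\xrightarrow{st}\mathcal E$. With probability tending to one, $D_n\le\hat z_n$ is equivalent to $\hat\nu_n(D_n)\ge-\log(1-\alpha)$. $\square$

### 5.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Both assertions are invariant under equivalent changes of measure, so we may assume that $V$ has no drift. Note that $L$, $\Lambda$ and $Q$ are comparable up to constants.

Step 1 (the terminal value is not a maximizer). In this step $\prec$ refers to a parameter $s\to0$. Let $E_s=\{x:\Lambda(x)\ge\Lambda^*-2s^{0.4}\}$. We first show that
$$\sup_I|E_s\cap I|=o_p(\sqrt s),\tag{5.7}$$
where $I$ ranges over intervals of length $\sqrt s$. It suffices to consider the intervals of a partition of $[-1/s,1/s]$.

Fix a positive integer $j$ and let $h=js^{0.6}$. By (5.2),
$$h^{-1/2}\{\Lambda(x+h)-\Lambda(x)\}=N_x+O_\prec(\sqrt h),$$
where $N_x$ is the terminal value of a continuous martingale. We have $\langle N_x\rangle=Q(x)+o_p(1)$ uniformly in $x$. The martingales at $x$ and $x'$ are orthogonal if $|x-x'|>h$.

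Stop when $\sup_xL_t^x$ reaches a large constant. For fixed $u$, the martingales $\exp(iuN_x+u^2\langle N_x\rangle/2)$ are then bounded, and their average over $x\in I$ has quadratic variation $O(h/\sqrt s)$. By BDG, this average tends to one uniformly in $I$. So the empirical distribution of $(N_x)_{x\in I}$ approaches a centered normal law, whose variance is the value of $Q$ on $I$.

On intervals that meet $E_s$, this variance is bounded below. Since $s^{0.4}=o(\sqrt h)$, it follows that
$$\sup_I|E_s\cap(E_s-h)\cap I|=o_p(\sqrt s).$$
Any $k$ consecutive translates of $E_s$ by $s^{0.6}$ are therefore asymptotically disjoint in $I$. The density of $E_s$ in $I$ is thus at most $1/k+o_p(1)$, and (5.7) follows.

Let $\Lambda_s$ be the weighted local time up to time $1-s$, and put
$$E_s'=\{\Lambda_s\ge\max\Lambda_s-s^{0.4}\},\qquad V'=V_{1-s}+\eta_{1-s}^\top(B_1-B_{1-s}).$$
We have $\sup|\Lambda-\Lambda_s|\prec\sqrt s$ and $V'-V_1\prec s$. Hence, outside an event of vanishing probability, $E_s'\subset E_s$, and $V'\in E_s'$ whenever $V_1$ is a maximizer.

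The set $E_s'$ is known at time $1-s$. Given the past at that time, $V'$ is Gaussian with variance of order $s$. By (5.7), $\mathbb P(V'\in E_s')\to0$. Therefore
$$\Lambda(V_1)<\Lambda^*\quad\text{almost surely}.\tag{5.8}$$

Step 2 (freezing the weights). From now on $\delta=\lambda^{-2}$, and $\prec$ refers to $\delta$. Put
$$\varepsilon=10^{-3},\qquad r=\delta^{1.4},\qquad\delta_1=\delta^{1-\varepsilon},\qquad\lambda_0=\lambda\delta^{-\varepsilon}.$$

With $e=\eta/\tau$, write $dB=e\,dB^0+(I-ee^\top)dB^1$, where $(B^0,B^1)$ is a Brownian motion on an extension of the space. Change time by $\langle V\rangle$. Then $V$ becomes a Brownian motion $\beta$. The time-changed $Z$, together with the original clock, solves an equation with $C_b^\infty$ coefficients driven by a Brownian motion $(\beta,\beta')$.

Let $\ell$ be the local time of $\beta$. Then
$$\Lambda(x)=\int_0^Sw_u\,d\ell_u^x,\qquad Q(x)=4\int_0^Sw_u^2\,d\ell_u^x,$$
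where $S=\langle V\rangle_1$ is bounded and $w$ is the time-changed $\rho/\tau^2$.

Let $\mathcal A=\sigma((\beta,\beta')_{jr}:j\ge0)$. The Euler scheme provides $\mathcal A$-measurable weights $w_j\in[1/K,K]$ and an $\mathcal A$-measurable integer $N=O(1/r)$ such that
$$\sup_{jr\le u\le(j+1)r}|w_u-w_j|\prec\sqrt r,\qquad Nr-S\prec\sqrt r .$$
Let $\ell^j$ be the local time accumulated on $[jr,(j+1)r]$, and set
$$Y=\sum_{j<N}w_j\ell^j,\qquad Q'=4\sum_{j<N}w_j^2\ell^j .$$
Then $\sup(|Y-\Lambda|+|Q'-Q|)\prec\delta^{0.35}$. Moreover, $Y-\Lambda\prec\delta^{0.7}$ uniformly outside the $\delta^{0.3}$-neighborhood of $V_1$. By (5.8), that neighborhood contributes only an exponentially small amount to $\Xi$. Since $\lambda\delta^{0.7}\to0$, we may replace $\Lambda$ by $Y$.

Step 3 (replacement by bridges). Divide the line into cells $[x_k,x_{k+1}]$ of length $\delta_1$. Let $P^j$ be the linear interpolation of $\ell^j$ between the $x_k$, and put $\Delta^j=\ell^j-P^j$. Given $(\beta,\beta')$, let $\tilde\Delta^j$ consist of independent Brownian bridges that vanish at the cell endpoints and have variance rate $4\ell^j(x_k)$ on cell $k$. Take these independent over $j$, and define
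$$Y'=\sum_{j<N}w_j(P^j+\tilde\Delta^j).$$

Consider a fixed number of functionals
$$F_i(y)=\lambda_i^{-1}\log\int q_ie^{\lambda_iy}dx,$$
where $\lambda_i\in\{\lambda,\lambda_0\}$ and the $q_i\ge0$ are bounded, compactly supported and $\mathcal A$-measurable. Let $F$ be a function of $(\lambda F_i)_i$ that is bounded together with its first three derivatives, uniformly in $\delta$. We claim that
$$\mathbb E[F(Y)-F(Y')\mid\mathcal A]\to0\quad\text{in probability}.\tag{5.9}$$

We begin with the moments of one block. For a Brownian bridge from $0$ to $b$ in unit time, Kac's formula gives
$$\mathbb E\ell(x)=\frac{\Phi_1(|x|+|x-b|)}{\phi(b)},$$
$$\mathbb E\ell(x)\ell(y)=\frac{\Phi_2(|x|+|x-y|+|y-b|)+\Phi_2(|y|+|x-y|+|x-b|)}{\phi(b)}.$$
Here $\Phi_1(s)=\int_s^\infty\phi$ and $\Phi_2(s)=\int_s^\infty\Phi_1$. These formulas follow by convolving heat kernels, whose Laplace transforms in time are $e^{-\sqrt{2p}|x|}/\sqrt{2p}$.

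All arguments are at least $|b|$, so the first two derivatives of $\Phi_1/\phi(b)$ and $\Phi_2/\phi(b)$ are $O(1+|b|)$. Take a cell of length $\varrho$ containing neither $0$ nor $b$. Both moments are affine in $x$ on that cell up to $O((1+|b|)\varrho^2)$, with one exception: when $y$ is in the cell, the second moment also contains the term $-2|x-y|\,\mathbb E\ell(x_k)$. Subtracting the linear interpolation in $x$ turns this term into $4\mathbb E\ell(x_k)$ times the covariance of a standard bridge. On a cell containing $0$ or $b$, both moments are still Lipschitz.

Let $O_j$ be the interval of radius $\delta^{-\varepsilon}\sqrt r$ around $\beta_{jr}$. Rescaling with $\varrho=\delta_1/\sqrt r$, we obtain
$$|\mathbb E[\Delta^j(x)\mid\mathcal A]|\prec\sqrt r\,e_j(x),\qquad
\sup_y\big|\mathbb E[\Delta^j(x)\ell^j(y)-\tilde\Delta^j(x)\tilde\Delta^j(y)\mid\mathcal A]\big|\prec r\,e_j(x),\tag{5.10}$$
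up to terms negligible to every polynomial order. Here
$$e_j(x)=\varrho^21_{O_j}(x)+\varrho\,1\{\text{the cell of }x\text{ contains }\beta_{jr}\text{ or }\beta_{(j+1)r}\}.$$
Taking $y$ to be a cell endpoint shows that $r\,e_j(x)$ also bounds the conditional moments of $\Delta^j(x)P^j(y)$ in the same sense.

The walk $(\beta_{jr})$ enters a given cell $j$ steps later with probability at most $K\varrho/\sqrt j$. By the Markov property, its number of visits is $\prec\varrho/\sqrt r$. The same argument applies to the $O_j$, so
$$\sup_x\sum_j1_{O_j}(x)\prec\delta^{-\varepsilon}r^{-1/2},\qquad\sup_x\sum_je_j(x)\prec\delta^{-\varepsilon}\varrho^2r^{-1/2}.\tag{5.11}$$

Outside an event of superpolynomially small probability, the functions of block $j$ are supported in $O_j$ and satisfy
$$|P^j|\le\delta^{-\varepsilon}\sqrt r,\qquad|\Delta^j|+|\tilde\Delta^j|\le\delta^{-\varepsilon}r^{1/4}\delta_1^{1/2}.$$
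Set them to zero when this fails. The effect on (5.9) and (5.10) is negligible.

Let $\pi_y$ be the sum over $i$ of the probability measures proportional to $q_ie^{\lambda_iy}dx$. The derivatives of $F_i$ are cumulants under these measures. Hence, for $k\le3$, the $k$th derivative of $F$ at $y$ is a signed measure whose total variation has every marginal bounded by $K\lambda_0^k\pi_y$. Adding or removing one block changes $\pi_y$ by at most a constant factor, because $\lambda_0\delta^{-\varepsilon}\sqrt r\to0$.

Now use $\tilde\Delta^j$ in place of $\Delta^j$ independently for each $j$ with probability $t$, and call the resulting field $Y^t$. The derivative in $t$ of $\mathbb E[F(Y^t)\mid\mathcal A]$ is the sum over $j$ of the expected effects of replacing block $j$. Given $\mathcal A$, that block is independent of the sum $y$ of the others. Absorbing $w_j$ into $P$ and $\Delta$, Taylor's formula gives
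$$F(y+P+\Delta)-F(y+P)=F'(y)[\Delta]+F''(y)[P+\tfrac12\Delta,\Delta]+O\big(\lambda_0^3\pi_y(O_j)\|\Delta\|_\infty(\|P\|_\infty+\|\Delta\|_\infty)^2\big).$$
The same expansion holds for $\tilde\Delta$, which is conditionally centered given $P$.

Take expectations using (5.10), replace $\pi_y$ by $K\pi_{Y^t}$, and sum using (5.11). Up to a factor $\delta^{-10\varepsilon}$, the three orders contribute
$$\lambda\varrho^2\approx\delta^{0.1},\qquad\lambda^2\sqrt r\,\varrho^2\approx\delta^{0.3},\qquad\lambda^3r^{3/4}\delta^{1/2}=\delta^{0.05}.$$
This proves (5.9).

Step 4 (the maximum of $Y'$). Condition on $(\beta,\beta')$. The pieces of $Y'$ in different cells are independent Brownian bridges. In cell $k$ the bridge runs from $a_k=Y(x_k)$ to $b_k=Y(x_{k+1})$, at rate $Q'(x_k)$. Its maximum $m_k$ satisfies
$$\mathbb P(m_k>y)=\exp\Big\{-\frac{2(y-a_k)(y-b_k)}{Q'(x_k)\delta_1}\Big\},\qquad y\ge a_k\vee b_k .\tag{5.12}$$

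Call the cell with the largest $m_k$ the winner, and put $\iota=\varepsilon/20$. We have $\sup|Y'-\Lambda|\to0$. So, with probability arbitrarily close to one, the winner lies away from $V_1$ and has rate in $[1/K,K]$. On that cell, increments of $Y'$ over any length $d\ge\delta^2$ are at most $\delta^{-\iota/2}\sqrt d$.

Let $m_k'=\max_{l\ne k}m_l$. Neighboring cells share endpoints, so $m_k'\ge a_k\vee b_k$. Suppose that $Q'(x_k)\ge1/K$ and $m_k'-a_k\wedge b_k\le\delta^{-\iota}\sqrt{\delta_1}$. Conditionally on the other bridges, (5.12) then gives
$$\mathbb P\big(m_k-m_k'\le\delta^{2\iota}\sqrt{\delta_1}\ \big|\ m_k>m_k'\big)\le K'\delta^\iota .$$
The events $\{m_k>m_k'\}$ are disjoint. Summing over $k$ shows that, with probability tending to one,
$$\text{the winner exceeds every other cell by at least }\delta^{2\iota}\sqrt{\delta_1}=\lambda^{-1}\delta^{-0.4\varepsilon}.\tag{5.13}$$
The other cells thus contribute negligibly to the exponential integral. The modulus bound also shows that the maximum lies at distance at least $\delta^{5\iota}\delta_1$ from both endpoints of the winner.

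Given the maximum of a Brownian bridge and its location, the two pieces seen from the maximum are independent three-dimensional Bessel bridges [2]. Conditioning on the identity of the winner does not change this, because that event depends on the bridge only through its maximum.

Rescale length by $\delta$ and height by $\sqrt{Q'(x_k)\delta}$. Each piece then has the law of $|\mathbf B_t-(t/T)(\mathbf B_T-v)|$, $0\le t\le T$, where $\mathbf B$ is a three-dimensional Brownian motion. The preceding bounds give $T\to\infty$, $|v|\to\infty$ and $|v|/T\to0$. The piece therefore converges locally uniformly to $|\mathbf B_t|$.

The tails of its exponential integral are also small. At time $t$ the integrand has expectation at most $K\{t(T-t)/T\}^{-3/2}$, which controls the interval $[K_0,T-K_0]$ for large $K_0$. On $[T-K_0,T]$ the piece stays within $O_p(1)$ of $|v|$. By Brownian scaling we conclude that, conditionally on $(\beta,\beta')$,
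$$\frac{\lambda^2}4\int Q'(x)e^{-\lambda(\max Y'-Y'(x))}dx\ \Rightarrow\ T_1+T_2 .\tag{5.14}$$

Step 5 (conclusion). Let $F_0$ use the parameter $\lambda_0$ and the weight $1_{[-1/\delta,1/\delta]}$. Both $Y$ and $Y'$ oscillate by $O_\prec(\delta)$ over distances $\delta^{10}$. Hence $\lambda\{F_0(y)-\max y\}\to0$ for each of them.

Let $F_1$ use the parameter $\lambda$ and the weight $q_1(x)=r\sum_{j<N}w_j^2\mathsf K_b(\beta_{jr}-x)$, with $b=\delta^{0.1}$. This weight is $\mathcal A$-measurable and converges uniformly to $Q/4$. Apply (5.9) to smooth functions of $\lambda(F_1-F_0)+2\log\lambda$. By (5.14) and Step 2, $\Xi(\lambda)\Rightarrow T_1+T_2$ conditionally on $\mathcal A$, and hence stably.

For uniqueness, take two disjoint compact intervals with rational endpoints. Use the parameter $\lambda_0$ and their indicators as weights, together with $F_0$. By (5.13), the probability that $Y'$ comes within $K/\lambda$ of its maximum on both intervals tends to zero. By (5.9) the same holds for $Y$. Step 2 then shows that, almost surely, the two intervals do not both contain a maximizer of $\Lambda$. $\square$

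**Proof of Theorem 3.** The function $\log(\lambda^{-2}\Xi(\lambda))$ is convex and decreasing. By Theorem 2, its increments between fixed multiples of $l_n$ are $O_p(1)$. Thus $c\mapsto\log\Xi(cl_n)$ is Lipschitz on compact subsets of $(0,\infty)$, with constant $O_p(1)$.

Approximating $1/\Lambda^*$ by simple random variables gives
$$\Xi_n:=\Xi(l_n/\Lambda^*)\xrightarrow{st}T_1+T_2 .$$
Let $y_n=D_n^2/(2\Lambda^*)$. Since $y_n/l_n\to1$, we also have $\Xi(y_n/\Lambda^*)/\Xi_n\to1$.

In both $\nu_n(D_n)$ and $\Xi(y_n/\Lambda^*)$, only levels with $\Lambda^*-\Lambda(x)\le l_n^{-3/4}$ matter. These levels converge to $x^*$, and on them
$$\frac{D_n^2}{2\Lambda(x)}=y_n+\frac{y_n}{\Lambda^*}\{\Lambda^*-\Lambda(x)\}+o_p(1).$$
Substituting in (2.2) gives
$$\nu_n(D_n)=(1+o_p(1))\,\frac{\Gamma^*}a\,l_n^{-3/2}e^{-y_n}\,\frac{\Xi_n}2 .$$

Replacing $(\Lambda,Q)$ by $(\tilde\Lambda,\tilde Q)$ changes $\Xi_n$ by a factor $1+o_p(1)$ and makes it $\mathcal H$-measurable. By (5.6), the pair $(\nu_n(D_n),\Xi_n)$ therefore converges stably to $(\mathcal E,T_1+T_2)$, with independent components. Taking logarithms proves the stated convergence, with
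$$\mathcal K=\log\frac{T_1+T_2}{2\mathcal E},\qquad\mathbb P(\mathcal K\le y)=\big(\mathbb E\exp\{-e^{-y}T_1/2\}\big)^2 .$$

It remains to use the known identity $\mathbb Ee^{-b^2T_1/2}=1/I_0(b)$; see [19]. To check it, let $u(x)$ be this transform for the Bessel process started at $x$. Then $\psi=xu$ solves $\psi''=b^2e^{-2x}\psi$, with $\psi(0)=0$ and $\psi(x)\sim x$ at infinity. Hence
$$\psi(x)=K_0(be^{-x})-\frac{K_0(b)}{I_0(b)}I_0(be^{-x}).$$
The Wronskian identity gives $u(0)=\psi'(0)=1/I_0(b)$. $\square$

### 5.4. Proof of Theorem 5

Step 1 (localization). With probability arbitrarily close to one, $Z^\circ$ stays in a compact set on which the diffusion coefficient of $V$ is nonzero. Modify the coefficient functions outside a neighborhood of this set, and $f$ outside a neighborhood of its image, so that all belong to $C_b^\infty$. Stop $b^X$ so that it is bounded.

Add to $V$ a term $\int\psi(Z^\circ)dB'$, where $B'$ is an extra Brownian motion. Choose $\psi\in C_b^\infty$ to vanish on the compact set and to equal one wherever the diffusion coefficient of $V$ is small. Add the block average of this term to $\widehat V_i$. The process $Z=(V,Z^\circ)$ now satisfies Assumption 1.

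Only $O_p(1)$ blocks contain a price jump. With probability tending to one, the truncation is inactive on all other blocks. We may therefore drop both the jumps and the truncation. It suffices to verify Assumption 2 in this modified model, with $\mathcal F^n_t$ including the noise variables up to time $t$.

Step 2 (linearization). We treat both estimators together. Without noise, put $h=1$ and $\mathsf y_j=\sqrt n\,\Delta_{j+1}Y$. With noise, put $\mathsf y_j=\widetilde Y_j/\sqrt{h\varphi_n/n}$. In both cases
$$h/n\asymp a^4,\qquad h/k\asymp a^2,\qquad\mathsf y_j\prec1 .$$

Obtain $\mathsf y_j'$ from $\mathsf y_j$ by freezing $\sigma$ and $v$ at time $j/n$, dropping the drift, and dropping $\chi_j$. Define $\mathsf y_j^0$ in the same way, but freeze at the start $t_i$ of the block. BDG gives
$$\mathsf y_j-\mathsf y_j'\prec a^2,\qquad\mathsf y_j'-\mathsf y_j^0\prec a .$$

Center $\mathsf y_j'\mathsf y_j'^\top$ and $\mathsf y_j^0\mathsf y_j^{0\top}$ conditionally at time $j/n$. Their differences are $\prec a$ and form martingale differences along each residue class modulo $h$. Their block average is therefore $\prec a\sqrt{h/k}\asymp a^2$.

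The conditional mean of $\mathsf y_j'\mathsf y_j'^\top$ is $c_{j/n}+n\bar\varphi_nh^{-2}\varphi_n^{-1}v_{j/n}+O(a^4)$, where the second term is absent without noise. With noise, $\hat v_i$ differs from the block average of $v$ by $\prec k^{-1/2}\prec a^2$. A Taylor expansion of $f$ now gives
$$\xi_i=\int_0^1U_i^0(u)du+\zeta_i+O_\prec(a),\qquad
\zeta_i=\frac1{a(k-h+1)}\sum_j\operatorname{tr}\big\{H_{t_i}(\mathsf y_j^0\mathsf y_j^{0\top}-\mathbb E_i\mathsf y_j^0\mathsf y_j^{0\top})\big\},\tag{5.15}$$
where $U_i^0(u)=\eta_{t_i}^\top(B_{t_i+ua^2}-B_{t_i})/a$ and $B$ now includes $B'$.

Step 3 (normal approximation). Condition on $\mathcal F^n_{t_i}$. The variable $\zeta_i$ is uncorrelated with $U_i^0$, by symmetry of $B$ and independence of the centered noise.

Without noise, the variance of $\zeta_i$ is (3.1) up to $O(a^2)$. With noise, $\mathsf y_j^0$ and $\mathsf y_{j+l}^0$ have covariance $\Gamma_{l/h}+O(1/h)$, and their fourth cumulants are $O(1/h)$. Summing over lags gives (3.2), again up to $O(a^2)$.

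Group the terms of (5.15) and of $U_i^0(u)$ into sub-blocks of $h$ observations. The leading part of $(\xi_i,U_i(u))$ becomes a sum of $O(a^{-2})$ centered, 1-dependent vectors, each with all $L^p$ norms $O(a)$. This gives the moment bound on $\xi_i$.

The Berry–Esseen theorem for 1-dependent variables [6] bounds the Kolmogorov error by a constant times the sum of third absolute moments, when the variance is bounded below. Here that sum is $O(a)$. The remainder in (5.15) adds $O_\prec(a)$, because the normal density is bounded. This proves Assumption 2(i).

For (ii), delete every $\lceil1/a\rceil$th vector, at a cost $O(\sqrt a)$ in $L^2$. There remain $O(1/a)$ independent groups, each with third moment $O(a^{3/2})$. Lindeberg's replacement gives an error $O(\sqrt a)$ for test functions with three bounded derivatives. Smoothing indicators at scale $a^{1/8}$ yields Prokhorov distance $\prec a^{1/8}$, uniformly in $u$. $\square$
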